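# The Price of Concavity in Federated Learning: Guaranteed Payoffs, Optimal Overheads, and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic analyses of federated learning (FL) postulate that an agent's accuracy is concave in the data contributions. But accuracy comes from a learning rule, which the server chooses. We ask whether the server can make the postulate true for all data distributions of $n$ heterogeneous agents, and how much data this costs. Suppose contributions are at most $\tau$, an accuracy loss $\varepsilon$ is tolerated, and the server may withhold a model. We give a black-box transformation that makes each payoff nondecreasing in all contributions and concave in the agent's own, with a factor $O(\varepsilon^{-1}\log\tau)$ more data. Joint concavity can also be guaranteed, and its optimal overhead is $\Theta(n\varepsilon^{-1}\log\tau)$. For PAC learning, joint concavity leads to a *square-root law*. In the worst case, and up to logarithms, partners who supply $s_j$ relevant samples are worth $(\sum_j\sqrt{s_j})^2/n$ samples instead of $\sum_j s_j$. Thus a group of $\sqrt n$ agents with identical distributions may gain only a constant factor by collaborating. The standard condition for convergence of best response dynamics costs a factor $\exp(\Omega(n^{1/3}))$.

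## 1 Introduction

In federated learning, agents bear the cost of supplying data and receive trained models in return. Murhekar et al. [2023] model this as a game. Agent $i$ supplies $s_i$ samples and has utility $a_i(\boldsymbol s)-c_i(s_i)$, her accuracy minus her cost. They establish three kinds of results, each under its own assumption on the payoffs $a_i$. Existence of a Nash equilibrium (NE) uses concavity of $a_i$ in $s_i$. Convergence of best response dynamics uses negative definiteness of the matrix $(\partial^2u_i/\partial s_j\partial s_i)$. Their budget-balanced mechanism is analyzed through a convex welfare program, which uses joint concavity in $\boldsymbol s$.

That mechanism treats payoffs that depend only on the total amount of data, and more general payoffs are left open. The general case matters when distributions differ, since each agent then has to discover whose data is relevant to her. Generalization bounds and scaling laws for one distribution do not tell us the shape of the resulting payoffs. The shape also depends on the learning rule, so it is open to design. This raises the following questions:

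*Can a learning rule guarantee these assumptions for every profile of distributions? How much more data does such a rule need? How much of the benefit of collaboration survives?*

### 1.1 Our Contributions

The assumptions turn out to have very different prices. In the table, the *overhead* is the factor of extra data needed to match an arbitrary learner. The *speed-up* is the factor of data that each of $k$ agents with a common distribution saves over learning alone. Speed-ups are stated up to logarithms, for the worst class of VC dimension $d\ge100n^2$.

| Guarantee | Role | Overhead | Speed-up |
|---|---|---|---|
| Concave in own data | NE exists | $O(\varepsilon^{-1}\log\tau)$ | $k$ |
| Jointly concave | Prices support the optimum | $\Theta(n\varepsilon^{-1}\log\tau)$ | $1+k^2/n$ |
| Submodular | Datasets are substitutes | – | $O(1)$ for $k\le n/10$ |
| Stable | Dynamics converge | $\exp(\Omega(n^{1/3}))$ | – |

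**Guaranteeing Concavity:** We transform any federated learner into one whose true expected accuracies are smooth, nondecreasing and concave for all profiles (Theorem 3.1). The difficulty is that concavity ties the payoff at $\boldsymbol s$ to payoffs at larger vectors, whose data the server has not seen. We construct a concave function that can be evaluated from the data in hand.

**A Square-Root Law:** With jointly concave payoffs, the worst-case effective sample size of agent $i$ in a group $T$ with a common distribution is

$$s_i+\frac1n\Big(\sum_{j\in T\setminus\{i\}}\sqrt{s_j}\Big)^2 .$$

One learner attains this for all groups at once, up to a logarithmic factor and a validation sample (Theorem 4.1). No learner does better by more than a constant, for any list of contributions by at most $n/2$ agents (Theorem 4.2).

**Optimal Overheads:** Our overhead for joint concavity is optimal in all of $n$, $\varepsilon$ and $\tau$ (Theorem 5.1). Stability cannot be guaranteed with any overhead polynomial in $n$ (Theorem 5.2).

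### 1.2 Related Work

**Incentives in FL.** Concave payoffs are a standard modelling choice (Blum et al. [2021], Karimireddy et al. [2022], Hakim et al. [2026]). For heterogeneous data, Alkarmi et al. [2026] posit a concave function of a weighted sum of contributions, and Huang et al. [2023] derive utilities from linear experimental design. Procaccia et al. [2025] study utilities given by PAC thresholds. We instead impose the shape of the payoff as a requirement on the learner.

**Monotone learning.** The closest earlier results concern a single distribution. Pestov [2022] constructs a consistent rule with monotone error. Bousquet et al. [2022] make any learner monotone at a constant-factor cost, without withholding models. We borrow their ideas of validating models trained on prefixes and of holding some accuracy in reserve. These results do not address concavity or several sources.

**The value of information.** Radner and Stiglitz [1984] show that the value of information need not be concave. Qiao [2018] and Hanneke and Kpotufe [2022] study the cost of not knowing which sources are useful, with no constraint on shape. In our setting that ignorance alone costs only a validation sample. The expression $(\sum_j\sqrt{s_j})^2$ also appears, for a different reason, in quadratic funding (Buterin et al. [2019]).

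## 2 Problem formulation

There are $n\ge2$ agents and a countable domain $X$. A *profile* gives each agent $j$ a distribution $P_j$ on $X\times\{\pm1\}$, unknown to the server. Agents hold independent i.i.d. sequences from their distributions. Sample vectors lie in $\mathcal S=[0,\tau]^n$ for an integer $\tau\ge2$. We write $\mathcal Z=\{0,\dots,\tau\}^n$ and $H_t=\sum_{r=1}^t1/r$, and $\boldsymbol e_i$ is the $i$-th unit vector.

A *model* is a randomized predictor that may abstain. Its accuracy is the probability that it outputs the correct label. A coin flip has accuracy $1/2$, and a withheld model, which always abstains, has accuracy $0$.

A *learner* sees $\boldsymbol s$ and the first $\lceil s_j\rceil$ samples of each agent $j$, and returns a model to each agent. The *payoff* $a_i(\boldsymbol s)$ is the expected accuracy of agent $i$'s model under $P_i$.

**Remark 1.** Our constructions read only $\lfloor s_j\rfloor$ samples, so the rounding convention is immaterial. They do withhold models, in the spirit of the accuracy shaping of Karimireddy et al. [2022]. Our lower bounds hold whether or not withholding is allowed.

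**Definition 1 (Guarantees).** A learner has one of the following properties if the stated condition holds on every profile.

- *Own-concave:* each $a_i$ is nondecreasing in all coordinates and concave in $s_i$.
- *Jointly concave:* each $a_i$ is nondecreasing in all coordinates and concave on $\mathcal S$.
- *Submodular:* $a_i(\boldsymbol s)+a_i(\boldsymbol s')\ge a_i(\boldsymbol s\vee\boldsymbol s')+a_i(\boldsymbol s\wedge\boldsymbol s')$ for all $i,\boldsymbol s,\boldsymbol s'$.
- *Stable:* on $(0,\tau)^n$ the payoffs are $C^2$, and $G_{ij}=\partial^2a_i/\partial s_j\partial s_i$ satisfies $v^\top Gv\le0$ for all $v$.

**Definition 2 (Overhead).** Fix $n,\tau,\varepsilon$. A property has *overhead* $\Lambda\ge1$ with *allowance* $D\ge1$ if, for every domain and learner $A$, some learner $B$ with the property satisfies

$$a_i^B(\boldsymbol s)\ge a_i^A(\boldsymbol m)-\varepsilon$$

for all profiles, all $i$, all $\boldsymbol m\in\mathcal Z$, and all $\boldsymbol s\in\mathcal S$ with $\boldsymbol s\ge\Lambda(\boldsymbol m+D\boldsymbol e_i)$.

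The allowance pays for validation on the agent's own data.

### 2.1 What the guarantees provide

**Equilibria and dynamics.** Continuous own-concave payoffs and continuous convex costs give an NE (Rosen [1965]; Murhekar et al. [2023, Theorem 3.1]). With linear costs, the convergence theorem of Murhekar et al. [2023, Theorem 3.2] assumes a strict form of stability. Their linear and random coverage payoffs are jointly concave and submodular, as is any nondecreasing concave function of $\|\boldsymbol s\|_1$.

**Welfare.** Joint concavity is exactly what per-sample prices require. Fix capacities $\tau_j\le\tau$ and continuous, nondecreasing, convex costs $c_j$. A *price equilibrium* is a vector $\boldsymbol s^*$ with prices $p_{ij}\ge0$ such that:

- $\boldsymbol s^*$ maximizes $a_i(\boldsymbol s)-\sum_jp_{ij}s_j$ over $\mathcal S$, for each $i$;
- $s_j^*$ maximizes $(\sum_ip_{ij})s_j-c_j(s_j)$ over $[0,\tau_j]$, for each $j$.

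Paying agent $i$ the amount $(\sum_lp_{li})s_i-\sum_jp_{ij}s_j$ is budget-balanced at every $\boldsymbol s$. Under these payments, $\boldsymbol s^*$ is a best feasible vector for every agent. It is therefore an NE and maximizes every $p$-mean welfare. This is the classical Lindahl construction (Foley [1970]).

**Proposition 1.** *Let the payoffs be nondecreasing and $C^1$. A price equilibrium exists for all costs and capacities if and only if every $a_i$ is concave.*

*Proof.* Given concavity, let $\boldsymbol s^*$ maximize $\sum_ia_i-\sum_jc_j$ subject to the capacities, and put $p_{ij}=\partial_ja_i(\boldsymbol s^*)$. Concavity gives the first condition. First-order optimality and convexity of $c_j$ give the second.

Conversely, take zero costs and any capacity vector $\boldsymbol s^\circ\in\mathcal S$. If $s_j^*<s_j^\circ$, the second condition forces $p_{ij}=0$ for all $i$. By monotonicity, $\boldsymbol s^\circ$ then also maximizes $a_i(\boldsymbol s)-\sum_jp_{ij}s_j$. So $a_i$ has a supergradient at every point and is concave. ∎

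## 3 Guaranteeing Concavity: A Black-Box Transformation

Ordinary learners fail even the weakest of our concavity requirements.

**Example 1.** Let $X$ be one point, labeled $+1$ by agent 1 and $-1$ by agent 2. At integer vectors, majority vote on the pooled data gives $a_1=0$ if $s_1<s_2$ and $a_1=1$ if $s_1>s_2$. This payoff decreases in $s_2$ and is not concave in $s_1$.

Fix a learner $A$, an agent $i$ and an integer $D$. For $\boldsymbol m\in\mathcal Z$, run $A$ on the first $m_j$ samples of each $j\ne i$ and on samples $D+1,\dots,D+m_i$ of agent $i$. Let $h_{\boldsymbol m}$ be the model returned to $i$. Its accuracy $v_{\boldsymbol m}$ is a random variable with mean $a_i^A(\boldsymbol m)$. The best accuracy available from $\boldsymbol z$ samples is

$$V_i^*(\boldsymbol z)=\max\big(\{1/2\}\cup\{v_{\boldsymbol m}:\boldsymbol m+D\boldsymbol e_i\le\boldsymbol z\}\big).$$

Put $\lambda=32H_\tau/\varepsilon$ and define two sets of discounted versions of $\boldsymbol s$:

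$$Z_i^{\rm own}(\boldsymbol s)=\Big\{\boldsymbol z\in\mathcal Z:\ \frac{s_j}{1+z_j}\le\lambda\ \text{ for all }j\Big\},$$

$$Z_i^{\rm joint}(\boldsymbol s)=\Big\{\boldsymbol z\in\mathcal Z:\ \frac{s_i}{1+z_i}\le\lambda,\quad\sum_{j\ne i}\frac{s_j}{1+z_j}\le n\lambda\Big\}.$$

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$. There is an integer $D=O(n\varepsilon^{-2}\log(\tau/\varepsilon))$ with the following property. For every learner $A$ there is a jointly concave learner $B$ with $C^2$ payoffs such that, for all profiles, $i$ and $\boldsymbol s$,*

$$a_i^B(\boldsymbol s)\ \ge\ \mathbb E\min_{\boldsymbol z\in Z_i^{\rm joint}(\boldsymbol s)}V_i^*(\boldsymbol z)-\varepsilon .$$

*There is also an own-concave learner with $C^2$ payoffs that satisfies this bound with $Z_i^{\rm own}$.*

The main tool is a one-sided variant of regularization by inf-convolution (see Lasry and Lions [1986]). For an integer $z\ge0$, let

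$$\rho_z(x)=\int_0^x\frac{du}{1+\min(\lfloor u\rfloor,z)} .$$

This function is concave and nondecreasing, and $\rho_z(x)\ge x/(1+z)$. For $z\ge\lfloor x\rfloor$, its value at $x$ does not depend on $z$, and it is at most $H_\tau$ if $x\le\tau$.

**Lemma 1.** *Let $V:\mathcal Z\to\mathbb R$ be nondecreasing, $C\subseteq[n]$ and $\kappa_j\ge0$. For $\boldsymbol x\in\mathcal S$ put*

$$\Phi(\boldsymbol x)=\min\Big\{V(\boldsymbol z)+\sum_{j\in C}\kappa_j\rho_{z_j}(x_j):\ \boldsymbol z\in\mathcal Z,\ z_j=\lfloor x_j\rfloor\text{ for }j\notin C\Big\}.\tag{1}$$

1. *$\Phi$ is nondecreasing, and concave in $(x_j)_{j\in C}$.*
2. *$\Phi(\boldsymbol x)$ is determined by the values $V(\boldsymbol z)$ with $\boldsymbol z\le\lfloor\boldsymbol x\rfloor$.*
3. *$\Phi(\boldsymbol x)\le V(\lfloor\boldsymbol x\rfloor)+H_\tau\sum_{j\in C}\kappa_j$.*

*Proof.* For fixed $(z_j)_{j\in C}$, the expression in (1) is nondecreasing in $\boldsymbol x$ and concave in $(x_j)_{j\in C}$. Both properties pass to the minimum. Replacing $\boldsymbol z$ by $\boldsymbol z\wedge\lfloor\boldsymbol x\rfloor$ leaves the sum unchanged and does not increase $V$, which gives part 2. Taking $\boldsymbol z=\lfloor\boldsymbol x\rfloor$ gives part 3. ∎

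We outline the rest of the argument here and give the details in Appendix A.

*Proof sketch of Theorem 3.1.* Let $V(\boldsymbol z)$ be the best validation score available from $\boldsymbol z$ samples. By Lemma 1, $\Phi$ minus a small constant is a concave target that the server can compute. With high probability its best model exceeds this target. The server releases that model with a probability chosen to hit the target up to an exponentially small error. Randomly rescaling the contributions makes the first two derivatives of this error small too. A strictly concave reserve term then dominates them. ∎

**Corollary 3.2.** *With allowance $D$ as above, own-concavity has overhead $64H_\tau/\varepsilon$, and joint concavity has overhead $64nH_\tau/\varepsilon$.*

*Proof.* Put $\boldsymbol m'=\boldsymbol m+D\boldsymbol e_i$. In the two cases, $\boldsymbol s\ge2\lambda\boldsymbol m'$ or $\boldsymbol s\ge2n\lambda\boldsymbol m'$. Every $\boldsymbol z$ in the corresponding set has $1+z_j\ge2m'_j$, hence $z_j\ge m_j'$, for all $j$. Thus $V_i^*(\boldsymbol z)\ge v_{\boldsymbol m}$. ∎

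**Implications.** At a multiplicative cost independent of $n$, the server can ensure on every profile that an NE exists and that nobody's data lowers another agent's payoff. A further factor $n$ ensures that budget-balanced prices support the welfare optimum.

## 4 The Value of Collaboration: A Square-Root Law

Let $\mathcal H\subseteq\{\pm1\}^X$ have VC dimension $d\ge1$. A *cluster* is a set $T$ of agents with a common distribution whose labels are given by a member of $\mathcal H$. The server does not know $T$, and the other distributions are arbitrary. For $i\in T$ define

$$N^{\rm own}=\sum_{j\in T}s_j,\qquad N^{\rm joint}=s_i+\frac1n\Big(\sum_{j\in T\setminus\{i\}}\sqrt{s_j}\Big)^2 .$$

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ with the following property. For every $\mathcal H,n,\tau$ there is a jointly concave learner such that, for every profile, cluster $T$ and $i\in T$,*

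$$s_i\ge c_\varepsilon n\log^2\tau\quad\text{and}\quad N^{\rm joint}\ge c_\varepsilon d\log\tau\quad\Longrightarrow\quad a_i(\boldsymbol s)\ge1-\varepsilon .$$

*There is an own-concave learner with the same guarantee for $N^{\rm own}$.*

*Proof.* Let $A$ pool its input and return a consistent member of $\mathcal H$, or a coin flip if none exists. Apply Theorem 3.1 with parameter $\varepsilon/3$.

Blumer et al. [1989] show that, with $O(\alpha^{-1}(d\log(2/\alpha)+\log(2/\delta)))$ realizable i.i.d. samples, every consistent hypothesis has error at most $\alpha$ with probability at least $1-\delta$. Take a union bound over $\mathcal Z$. For some $d'=O_\varepsilon(d+n\log\tau)$, with probability at least $1-\varepsilon/3$, every $\boldsymbol m$ supported on $T$ with $\|\boldsymbol m\|_1\ge d'$ has $v_{\boldsymbol m}\ge1-\varepsilon/3$.

Let $\boldsymbol z\in Z_i^{\rm joint}(\boldsymbol s)$. By the Cauchy–Schwarz inequality, with sums over $T\setminus\{i\}$,

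$$\Big(\sum_j\sqrt{s_j}\Big)^2\le\sum_j(1+z_j)\cdot\sum_j\frac{s_j}{1+z_j}\le n\lambda\sum_j(1+z_j).$$

Also $1+z_i\ge s_i/\lambda$. Hence $\sum_{j\in T}(1+z_j)\ge N^{\rm joint}/\lambda$. For $\boldsymbol z\in Z_i^{\rm own}(\boldsymbol s)$, the same inequality with $N^{\rm own}$ is immediate.

We have $\lambda=O_\varepsilon(\log\tau)$ and $D=O_\varepsilon(n\log\tau)$, and both effective sample sizes are at least $s_i$. So for large $c_\varepsilon$ the hypotheses give $z_i\ge D$ and $\sum_{j\in T}z_j\ge d'+D$. Let $\boldsymbol m$ be the restriction of $\boldsymbol z$ to $T$, minus $D\boldsymbol e_i$. On the event above, this shows $V_i^*(\boldsymbol z)\ge1-\varepsilon/3$ for all such $\boldsymbol z$. Theorem 3.1 completes the proof. ∎

For the lower bounds, let $\mathcal H$ be the parities $x\mapsto(-1)^{\theta\cdot x}$ on $\mathbb F_2^d$. This class has VC dimension $d$. In a *parity profile*, each agent $j$ draws uniform points labeled by a parity $\theta_j$.

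Fix a learner. For $T\ni1$, let $f^T$ be the average of $a_1$ when the members of $T$ share one uniformly random parity and all other agents have independent uniform parities. Put $f=f^{\{1\}}$ and $\zeta=2^{1-d/2}$. These averages inherit monotonicity, concavity and submodularity from $a_1$.

**Lemma 2.** *If $\sum_{j\in T}\lceil s_j\rceil\le d/2$, then $|f^T(\boldsymbol s)-f(\boldsymbol s)|\le\zeta$ and $f^T(\boldsymbol s)\le1/2+\zeta$.*

*Proof.* Consider the points supplied by $T$ together with agent 1's test point. These are at most $d/2+1$ uniform vectors, so they are linearly dependent with probability at most $\zeta$. Given linearly independent points, their labels are independent fair signs in both experiments. They are also independent of the other agents' data, which has the same law in both. So the conditional accuracies agree and are at most $1/2$. ∎

**Theorem 4.2.** *Let $d\ge100n$ and $2\le k\le n/2$. Suppose $a_1$ is nondecreasing and concave on every parity profile. Let $b_1,\dots,b_k\in[0,\tau]$ satisfy*

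$$b_1+\frac1n\Big(\sum_{r=2}^k\sqrt{b_r}\Big)^2\le\frac d{100}.$$

*Then some parity profile has a cluster $\{j_1=1,j_2,\dots,j_k\}$ with $a_1(\boldsymbol s)<3/5$, where $s_{j_r}=b_r$ and all other contributions are zero.*

*Proof.* We post prices and consider what agent 1 would buy if nobody shared her parity. We then place her cluster among the agents from whom she buys least.

Let $Q=\sum_{r\ge2}\sqrt{b_r}$. If $Q=0$, Lemma 2 suffices. Otherwise put $q_r=\lfloor n\sqrt{b_r}/(2Q)\rfloor+1$ for $r\ge2$. Then

$$\sum_{r\ge2}q_r\le n-1,\qquad\sum_{r\ge2}\frac{b_r}{q_r}\le\frac{2Q^2}n\le\frac d{50}.\tag{2}$$

Choose disjoint groups $\Gamma_r\subseteq\{2,\dots,n\}$ of sizes $q_r$. Set the price $\pi_j=4/(dq_r)$ for $j\in\Gamma_r$, and $\pi_j=0$ outside the groups.

Consider the vectors $\boldsymbol w\in\mathcal S$ that have $w_1=b_1$ and vanish at all other agents outside the groups. Pick one whose value $f(\boldsymbol w)-\boldsymbol\pi\cdot\boldsymbol w$ is within $\zeta$ of the supremum and is at least the value at $b_1\boldsymbol e_1$. Then $\boldsymbol\pi\cdot\boldsymbol w\le1$.

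Let $j_r$ minimize $w_j$ over $\Gamma_r$, and let $T=\{1,j_2,\dots,j_k\}$. Since $\boldsymbol\pi\cdot\boldsymbol w\ge(4/d)\sum_{r\ge2}w_{j_r}$, we get $\sum_{r\ge2}w_{j_r}\le d/4$.

With $\boldsymbol s$ as in the statement, put $\boldsymbol w^+=\boldsymbol w\vee\boldsymbol s$ and $\boldsymbol w'=\boldsymbol w+(\boldsymbol w^+-\boldsymbol w)/n$. Because $\sum_{r\ge2}b_r\le Q^2$,

$$\sum_{j\in T}\lceil w_j'\rceil\le b_1+\frac{Q^2}n+\frac d4+k\le\frac d2 .$$

So Lemma 2 applies at both $\boldsymbol w$ and $\boldsymbol w'$. We use, in order, concavity of $f^T$, Lemma 2, the choice of $\boldsymbol w$, and (2):

$$\begin{aligned}f^T(\boldsymbol w^+)&\le f^T(\boldsymbol w)+n\big(f^T(\boldsymbol w')-f^T(\boldsymbol w)\big)\\&\le\tfrac12+\zeta+n\big(f(\boldsymbol w')-f(\boldsymbol w)+2\zeta\big)\\&\le\tfrac12+\boldsymbol\pi\cdot(\boldsymbol w^+-\boldsymbol w)+(3n+1)\zeta\\&\le\tfrac12+0.08+(3n+1)\zeta<\tfrac35 .\end{aligned}\tag{3}$$

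By monotonicity $f^T(\boldsymbol s)<3/5$. Some profile in the average therefore has $a_1(\boldsymbol s)<3/5$. ∎

**Remark 2.** Without monotonicity, the failure still occurs at the larger vector $\boldsymbol w^+$. If $a_1$ is only uniformly within $1/(20n)$ of a concave function, the first line of (3) gains at most $1/10$, and the theorem holds with $7/10$.

**Theorem 4.3.** *Let $d\ge100n$, $2\le k\le n/10$ and $0\le L\le\min(\tau,d/5)$. Suppose $a_1$ is submodular on every parity profile. Then some parity profile has a cluster $T\ni1$ of size $k$ and a vector $\boldsymbol s$, equal to $L$ on $T$, with $a_1(\boldsymbol s)<3/4$.*

*Proof.* Suppose not. Identify $S\subseteq\{2,\dots,n\}$ with the vector equal to $L$ on $S\cup\{1\}$ and zero elsewhere. If $|S|\le n-k$, choose $T\ni1$ of size $k$ disjoint from $S$. Lemma 2 applies at $S$ and at $S\cup\{j\}$ for $j\in T\setminus\{1\}$. By submodularity,

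$$\tfrac34\le f^T\big(S\cup(T\setminus\{1\})\big)\le\tfrac12+2k\zeta+\sum_{j\in T\setminus\{1\}}\big(f(S\cup\{j\})-f(S)\big).$$

So adding some agent to $S$ raises $f$ by at least $1/(8k)$. Starting from the empty set, we can do this $n-k\ge9k$ times. This contradicts $0\le f\le1$. ∎

**Implications.** Let $d\ge100n^2$, and let each member of a cluster of size $k$ supply $L$ samples. Up to logarithms, an own-concave learner needs $L\approx d/k$. A jointly concave learner needs

$$L\approx\frac d{1+k^2/n}$$

in the worst case. For $k>n/2$, the lower bound follows directly from Lemma 2.

The cost of joint concavity therefore falls on minorities. A cluster containing a constant fraction of the agents keeps its speed-up, while a cluster of size $\sqrt n$ keeps only a constant factor. By Proposition 1, the same applies to any learner with smooth nondecreasing payoffs for which price equilibria always exist.

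## 5 Lower Bounds on the Overhead

The first result shows that Corollary 3.2 is tight, even if concavity is required only along coordinate directions.

**Theorem 5.1.** *Let $\varepsilon\le1/4$. Suppose the property "on every profile, $a_1$ is concave in each coordinate separately" has overhead $\Lambda$ with allowance $D$, where $\Lambda\max(2,D)\le\tau$. Then*

$$\Lambda\ge\frac{(n-1)\big(H_{\lfloor\tau/\Lambda\rfloor}-1\big)}{4\varepsilon}.$$

**Theorem 5.2.** *Let $\varepsilon\le1/100$. If stability has overhead $\Lambda$ with allowance $D$, and $\tau\ge2000\Lambda^2D$, then*

$$\ln(500\Lambda)\ge\big((n-1)/16\big)^{1/3}.$$

Both proofs are in Appendix B.

*Proof sketch.* For Theorem 5.1, a source that has looked useless for $t-1$ samples may become decisive at sample $t$. Concavity then forces a marginal payoff of order $1/(\Lambda t)$ even when the source is useless. Summed over all sources and all $t$, these gains must fit within $\varepsilon$.

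For Theorem 5.2, one agent's data substitutes for the data of every other agent. Increasing her contribution lowers $n-1$ marginal payoffs, and stability has to offset this with her own bounded curvature. ∎

**Implications.** Let $\tau$ be at least a sufficiently large polynomial in $n/\varepsilon$, and take the allowance of Theorem 3.1. Then the optimal overhead of joint concavity is $\Theta(n\varepsilon^{-1}\log\tau)$. Indeed, either $\Lambda>\sqrt\tau$, or Theorem 5.1 applies with $\tau/\Lambda\ge\sqrt\tau$.

## 6 Discussion

The concavity assumptions behind equilibrium existence and welfare maximization can both be enforced by the learning rule. The first is cheap. The second can remove almost all of a minority's gain from collaboration.

Several limitations remain. Our transformation uses withholding and takes time exponential in $n$. The square-root law is a worst-case statement over classes and has a logarithmic gap, and particular classes may allow larger speed-ups. For stability we prove only a lower bound, which does not exclude convergence of the dynamics for other reasons. The results suggest looking for welfare mechanisms that need only own-concavity, since such mechanisms would preserve the speed-up of every cluster.

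## A Appendix to Section 3

Let $\varphi(\omega)=140(\omega-1)^3(2-\omega)^3$ on $[1,2]$, and zero elsewhere. This is a $C^2$ probability density. Let $\boldsymbol\omega$ have $n$ independent coordinates with density $\varphi$.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. If $g:\mathbb R^n\to[-\delta,\delta]$ is measurable, then $F(\boldsymbol t)=\mathbb E\,g(\boldsymbol t-\boldsymbol\omega)$ is $C^2$, with $|\partial_jF|\le c_0\delta$ and $|v^\top\nabla^2Fv|\le c_0\delta\|v\|_2^2$.*

*Proof.* The function $F$ is the convolution of $g$ with the product density, so we may differentiate that density. This gives $|\partial_jF|\le\delta\int|\varphi'|$.

The scores $\xi_j=(\varphi'/\varphi)(\omega_j)$ are independent, with mean zero and finite variance $I=\int\varphi'^2/\varphi$. The diagonal terms of $v^\top\nabla^2Fv$ contribute at most $\delta\|v\|_2^2\int|\varphi''|$ in absolute value. The other terms contribute at most

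$$\delta\,\mathbb E\Big|\Big(\sum_jv_j\xi_j\Big)^2-\sum_jv_j^2\xi_j^2\Big|\le2I\delta\|v\|_2^2.\qquad∎$$

*Proof of Theorem 3.1.* We construct the model of each agent $i$ separately. Take $C=[n]$ for joint concavity and $C=\{i\}$ for own-concavity. Set

$$\eta=\frac\varepsilon8,\qquad\alpha=\frac\eta{2n\ln(1+\tau)},\qquad\delta=\frac\alpha{2c_0},\qquad\kappa_i=\frac\eta{H_\tau},\qquad\kappa_j=\frac\eta{nH_\tau}\quad(j\ne i).$$

Let $N$ be the least positive multiple of 4 such that

$$2(\tau+1)^ne^{-2N\eta^2}+2e^{-N\eta^2/4}\le\delta,\tag{4}$$

and let $D=2N$. This has the stated order.

**Step 1: a concave target.** Let $\hat v_{\boldsymbol m}$ be the empirical accuracy of $h_{\boldsymbol m}$ on the first $N$ samples of agent $i$. Let $\mathcal E$ be the event that $|\hat v_{\boldsymbol m}-v_{\boldsymbol m}|\le\eta$ for all $\boldsymbol m$. By Hoeffding's inequality, $\Pr(\mathcal E^c)$ is at most the first term of (4).

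Define $V$ like $V_i^*$, with $\hat v_{\boldsymbol m}$ in place of $v_{\boldsymbol m}$. Let $\Phi$ be given by (1), and put $J=\Phi-4\eta$. By Lemma 1, for every realization of the data, $J$ is nondecreasing and is concave in the coordinates in $C$. The value $J(\boldsymbol x)$ can be computed from the first $\lfloor x_j\rfloor$ samples of each agent. Since $V\ge1/2$, $\eta\le1/16$ and $H_\tau\sum_j\kappa_j\le2\eta$,

$$\tfrac14\le J(\boldsymbol x)\le V(\lfloor\boldsymbol x\rfloor)-2\eta.\tag{5}$$

**Step 2: hitting the target.** We give a procedure that uses $\lfloor\boldsymbol x\rfloor$ samples and whose expected accuracy $R(\boldsymbol x)$ satisfies

$$|R(\boldsymbol x)-\mathbb EJ(\boldsymbol x)|\le\delta.\tag{6}$$

Write $J=J(\boldsymbol x)$. If $V(\lfloor\boldsymbol x\rfloor)=1/2$, release the coin flip with probability $2J$, and withhold it otherwise. The accuracy is exactly $J$.

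Otherwise $V(\lfloor\boldsymbol x\rfloor)=\hat v_{\boldsymbol m}$ for some $\boldsymbol m$ with $\boldsymbol m+D\boldsymbol e_i\le\lfloor\boldsymbol x\rfloor$. Take the first such $\boldsymbol m$ in a fixed order, and write $v=v_{\boldsymbol m}$. We use inverse sampling (Haldane [1945]). Test $h_{\boldsymbol m}$ on samples $N+1,\dots,2N$ of agent $i$, and imagine the tests continued on fresh samples. Let $K$ be the number of tests needed for $\ell=N/4$ successes. Release $h_{\boldsymbol m}$ with probability $\min(1,JK/\ell)$, and withhold it otherwise. If $K>N$, this probability is 1 by (5), so only the $N$ real tests are needed.

Condition on training and validation data in $\mathcal E$. Then $v\ge J+\eta$ by (5). Also $\mathbb EK=\ell/v$ and $\mathbb EK^2\le2\ell^2/v^2$. Without the truncation at 1, the expected accuracy would be exactly $J$. By Cauchy–Schwarz, the truncation loses at most

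$$\frac{vJ}\ell\,\mathbb E\big[K\mathbf 1\{K>\ell/J\}\big]\le\sqrt{2\Pr(K>\ell/J)} .$$

If $K>\ell/J$, then the first $M=\lfloor\ell/J\rfloor\ge\ell$ tests contain at most $\ell-1\le JM$ successes. By Hoeffding's inequality, this has probability at most $e^{-2\ell\eta^2}$. So the loss is at most the second term of (4). Adding $\Pr(\mathcal E^c)$ gives (6).

**Step 3: exact concavity.** On input $\boldsymbol s$, put $t_j=\ln(1+s_j)$. Learner $B$ acts as follows.

- With probability $1-\eta$, it draws $\boldsymbol\omega$ and runs Step 2 at $x_j=(1+s_j)e^{-\omega_j}$.
- With probability $2\alpha\sum_jt_j\le\eta$, it releases the coin flip.
- With the remaining probability, it withholds the model.

If $s_j<1$ then $x_j<1$, and otherwise $x_j\le s_j$. So $\boldsymbol x\in\mathcal S$ and $\lfloor\boldsymbol x\rfloor\le\lfloor\boldsymbol s\rfloor$, as required. Also $x_j\ge s_j/8$.

Let $g(\boldsymbol u)=R(e^{\boldsymbol u})-\mathbb EJ(e^{\boldsymbol u})$ when the coordinatewise exponential $e^{\boldsymbol u}$ lies in $\mathcal S$, and let $g=0$ elsewhere. Let $F$ be as in Lemma 3. Then

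$$a_i^B(\boldsymbol s)=(1-\eta)\,\mathbb EJ(\boldsymbol x)+\Psi(\boldsymbol t),\qquad\Psi(\boldsymbol t)=\alpha\sum_jt_j+(1-\eta)F(\boldsymbol t),$$

where the expectation now includes $\boldsymbol\omega$.

For fixed $\boldsymbol\omega$, each $x_j$ is an increasing affine function of $s_j$. So the first term is nondecreasing, and concave in the coordinates in $C$. It is $C^2$ by the convolution argument of Lemma 3.

By (6) and Lemma 3, $\partial_j\Psi\ge\alpha/2$ and $\nabla^2\Psi\preceq(\alpha/2)\mathrm{Id}$. Thus $\Psi$ is increasing in $\boldsymbol s$. With $\Delta=\operatorname{diag}(1/(1+s_j))$, its Hessian in $\boldsymbol s$ is

$$\Delta\big(\nabla^2\Psi-\operatorname{diag}(\nabla\Psi)\big)\Delta\preceq0 .$$

Hence $a_i^B$ has the required shape on every profile.

**Step 4: accuracy.** Let $\boldsymbol z$ attain the minimum in (1) at $\boldsymbol x$. If $\sum_{j\in C}\kappa_j\rho_{z_j}(x_j)\ge1/2$, then $J(\boldsymbol x)\ge1-4\eta$. Otherwise, from $\rho_z(x)\ge x/(1+z)$ and $x_j\ge s_j/8$,

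$$\sum_{j\in C}\kappa_j\frac{s_j}{1+z_j}\le4 .$$

Moreover $1+z_j\ge s_j/8$ for $j\notin C$. Since $4H_\tau/\eta=\lambda\ge8$, the vector $\boldsymbol z$ lies in the relevant set $Z=Z_i^{\rm joint}(\boldsymbol s)$ or $Z=Z_i^{\rm own}(\boldsymbol s)$.

In both cases, $J(\boldsymbol x)\ge\min_ZV_i^*-5\eta$ on $\mathcal E$. The event $\mathcal E^c$ costs at most $\delta$, the error (6) costs at most $\delta$, and the factor $1-\eta$ costs at most $\eta$. The total loss is at most $6\eta+2\delta\le\varepsilon$. ∎

## B Appendix to Section 5

Both proofs use the following construction. A *key* is a labeling $\theta:[R]\to\{\pm1\}$, and $Q_\theta$ is the uniform distribution on $[R]$ labeled by $\theta$. The domain also contains finitely many *message points*, all labeled $+1$, whose identities can carry information about keys.

If $\theta$ is uniform and a learner's only information about it is at most $\tau$ samples from $Q_\theta$, its expected accuracy on $Q_\theta$ is at most $1/2+\tau/R$. We take $R$ large while $n,\tau,\Lambda,D$ stay fixed.

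*Proof of Theorem 5.1.* Identify keys with elements of the field $\mathbb F$ of size $2^R$. Agent 1 has distribution $Q_\theta$ for a uniform $\theta$. Each agent $j\ge2$ draws message points $(u,g_j(u))$, with $u$ uniform in $\mathbb F\setminus\{0\}$.

In the *null experiment*, the $g_j$ are independent uniformly random functions. In *experiment $(j,t)$*, we replace $g_j$ by a uniformly random polynomial of degree at most $t-1$ with constant term $\theta$. As in the scheme of Shamir [1979], its values at any $t-1$ distinct nonzero points are independent and uniform, and independent of $\theta$.

At $\boldsymbol m=t\boldsymbol e_j$ with $j,t\ge2$, let $A$ interpolate the $t$ points if they are distinct and return the labeling given by the constant term. In all other cases it returns a coin flip. In experiment $(j,t)$, we have $a_1^A(t\boldsymbol e_j)=1-o(1)$ as $R\to\infty$.

Let $B$ be the learner promised by Definition 2. Write $f$ and $f^{j,t}$ for its average payoffs to agent 1 in these experiments. Then $f\le1/2+o(1)$ everywhere, and $f^{j,t}(\boldsymbol s)=f(\boldsymbol s)$ whenever $s_j\le t-1$.

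Let $2\le t\le M=\lfloor\tau/\Lambda\rfloor$, and take $\boldsymbol s$ with $s_1=\tau$ and $s_j=t-2$. Raising $s_j$ to $\Lambda t$ raises $f^{j,t}$ from at most $1/2+o(1)$ to at least $3/4-o(1)$. By concavity in $s_j$,

$$f(\boldsymbol s+\boldsymbol e_j)-f(\boldsymbol s)=f^{j,t}(\boldsymbol s+\boldsymbol e_j)-f^{j,t}(\boldsymbol s)\ge\frac{1/4-o(1)}{\Lambda t}.$$

Start at $\tau\boldsymbol e_1$ and raise coordinates $2,\dots,n$ in turn from $0$ to $M-1$. Then $f$ increases by at least $(n-1)(H_M-1)/(4\Lambda)-o(1)$. On the other hand, comparison with $A$ at $\boldsymbol m=\boldsymbol 0$ gives $f(\tau\boldsymbol e_1)\ge1/2-\varepsilon$. So the increase is at most $\varepsilon+o(1)$. Letting $R\to\infty$ proves the bound. ∎

*Proof of Theorem 5.2.* Put

$$s_-=e\Lambda D,\qquad M=100\lceil s_-\rceil,\qquad s_+=\Lambda(5M+D),\qquad U=\ln(500\Lambda),\qquad W=\ln(s_+/s_-).$$

Then $s_+<\tau$, $500\Lambda\le\tau/2$, $U>6$ and $0<W\le2U$.

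Give agents $i<n$ independent uniform keys $\theta_i$. Agent $i$ draws a message revealing $\theta_i$ with probability $1/M$, and draws from $Q_{\theta_i}$ otherwise. Agent $n$ draws a message revealing all keys with probability $1/100$, and a fixed dummy point otherwise. Let $A$ predict perfectly for agent $i$ once $\theta_i$ is revealed, and flip a coin otherwise.

Let $B$ be the promised stable learner, and let $f_j$ be its payoffs averaged over the keys. Averaging preserves stability. For large $R$, each $i<n$, and any values of the unspecified coordinates:

- **(a)** If $s_i=s_-$ and $s_n=1$, then $f_i\le0.54$. Indeed, each of three events has probability at most $1/100$: a message in agent $i$'s sample, the keys in agent $n$'s sample, and a message as the test point.
- **(b)** If $s_i=s_+$, then $f_i\ge1-e^{-5}-\varepsilon\ge0.98$, by comparison with $A$ at $5M\boldsymbol e_i$.
- **(c)** If $s_i=s_-/e$ and $s_n=500\Lambda$, then $f_i\ge0.98$, by comparison with $A$ at $500\boldsymbol e_n$.

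Draw $t_1,\dots,t_{n-1}$ independently and uniformly from $[\ln s_-,\ln s_+]$. For $u\in[0,U]$, follow the path

$$s_i(u)=e^{t_i-u/U}\quad(i<n),\qquad s_n(u)=e^u .$$

Along it, put $y_j=s_j\,\partial_jf_j$ and $Y=\sum_{i<n}y_i$. Stability makes $f_n$ concave in $s_n$. Since $0\le f_n\le1$ and $s_n\le\tau/2$, it follows that $|y_n|\le1$.

Write dots for derivatives in $u$. Stability gives

$$0\ge\dot{\boldsymbol s}^\top G\dot{\boldsymbol s}=\sum_j\dot s_j\frac d{du}\partial_jf_j=-\frac1U\Big(\dot Y+\frac YU\Big)+\dot y_n-y_n .$$

Multiply by $Ue^{u/U}$ and integrate. Integration by parts and $|y_n|\le1$ yield

$$eY(U)-Y(0)\ge U\int_0^Ue^{u/U}(\dot y_n-y_n)\,du\ge-U\big(2e+(e-1)U\big)\ge-3U^2.\tag{7}$$

For fixed $u$, the quantity $y_i$ is the derivative of $f_i$ with respect to $t_i$. Its mean over $t_i$ is therefore the difference of $f_i$ between the two endpoints, divided by $W$. By (a) and (b), $\mathbb E\,y_i(0)\ge0.44/W$. By (c) and $f_i\le1$, $\mathbb E\,y_i(U)\le0.02/W$. Taking expectations in (7),

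$$(n-1)(0.44-0.02e)\le3U^2W\le6U^3 .$$

Hence $n-1\le16U^3$. ∎
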